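# Rigidity of Potential and Monotone $n$-Player Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for independent policy optimization in $n$-player Markov games often assume that the game has a potential or is monotone. Both are conditions on the long-run payoffs of all policy profiles, and it has been unclear which games satisfy them. In this paper we study this question for finite discounted games with tabular stationary policies. We prove that a game whose states are all reachable has an exact potential if and only if it has the same advantages as a team game with the same transitions. The potential is therefore always a value function. When the game is given by explicit tables, the existence of a potential can be decided in deterministic polynomial time, and a potential game can be solved exactly in polynomial time. We then prove that, if the initial distribution has full support, every monotone game reduces by iterated deletion of weakly dominated actions to a static pairwise zero-sum polymatrix game. For generic transitions with at least three states and three actions per player, potential games are team games up to reward shaping, and monotone games have constant payoffs.

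## 1 Introduction

In a Markov game (MG), the actions of several players determine both their rewards and the next state (Shapley 1953). Computing a stationary Nash equilibrium is PPAD-hard, even when the players move in turns (Daskalakis, Golowich, and Zhang 2023; Jin, Muthukumar, and Sidford 2023). A guarantee of efficient learning must therefore be expected to assume something about the game.

Two assumptions have been carried over from normal-form games (NFGs). The first is a *potential*, a single function of the policy profile that records every player's gain from a unilateral change. It supports a large literature on independent policy gradient (Leonardos et al. 2022; Zhang, Ren, and Li 2021; Ding et al. 2022). The second is *monotonicity*. Zhu et al. (2021) let each player aggregate its visitation-weighted advantages over time and choose its policy by soft-max. Their convergence theorem allows an arbitrarily small temperature when the weighted-advantage operator is monotone, and asks for a larger temperature otherwise.

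For NFGs both classes are understood. A potential game is a team game plus terms that a player cannot affect (Facchini et al. 1997), and a monotone game is strategically equivalent to a pairwise zero-sum polymatrix game. In an MG, however, the payoff is a rational function of the policies at all states. The definitions then appear to admit many games in which players with different interests compete for control of the state. How many they really admit determines the reach of the convergence theory.

We show that both classes are rigid. Our main tool is a linear second-order system, satisfied by every payoff function, whose coefficients depend only on the transitions and the initial distribution. All results concern finite discounted games with unrestricted tabular stationary policies. We make three contributions.

- **Potential games.** If all states are reachable, a game has an exact potential if and only if its rewards are a common reward, plus reward shaping, plus terms whose contribution the player cannot affect (Theorem 1). Nothing further is assumed about the transitions. For explicitly given games, this yields polynomial-time recognition and polynomial-time computation of an exact equilibrium (Theorem 2).
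- **Monotone games.** If the initial distribution has full support, iterated deletion of weakly dominated actions turns every monotone game into a pairwise zero-sum polymatrix game. The remaining problem is a linear program (Theorem 3).
- **Generic transitions.** With full support and at least two states and two actions per player, generic transitions allow only team games, up to shaping, as potential games. All monotone games on such transitions share an equilibrium that does not depend on the rewards. With at least three states and three actions per player, they have constant payoffs (Theorem 4).

## 2 Related work

Exact potential games are due to Monderer and Shapley (1996). For MGs there are two definitions in use. Leonardos et al. (2022) allow an arbitrary function of the policy profile as the potential. Zhang, Ren, and Li (2021) require it to be the discounted sum of a stage reward. These papers give sufficient conditions and counterexamples. In particular, Leonardos et al. show that a potential in every stage game is neither sufficient nor necessary, and that stage potentials suffice when the remaining dummy terms do not contribute to a player's own gradient. Macua, Zazo, and Zazo (2018) and Mguni (2020) reduce dynamic potential games to single-agent control under additional hypotheses. Theorem 1 proves the converse of such sufficient conditions, once shaping (Ng, Harada, and Russell 1999) is allowed, and shows that the two definitions coincide. The algorithms we know for general potential MGs find approximate equilibria at a cost polynomial in the inverse accuracy.

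Score dynamics in monotone and hypomonotone NFGs were analyzed by Gao and Pavel (2021), and Zhu et al. (2021) brought these notions to MGs. Related variational conditions appear in Giannou et al. (2022). The one-state case of Theorem 3 is the known observation that a negative semidefinite matrix with zero diagonal vanishes. Zero-sum polymatrix games are solved by linear programming (Cai et al. 2016). The polymatrix MGs of Kalogiannis and Panageas (2023) and Park, Zhang, and Ozdaglar (2023) are a different class, defined by the form of the stage rewards.

The representation of a discounted payoff as a ratio of determinants is classical. It was used by Press and Dyson (2012) and by Attia and Oliu-Barton (2019), and Geng et al. (2026) obtain an invariant volume for learning dynamics from the same determinant. Linear systems of the form (2) below, and the determination of their solutions by data on coordinate axes, are familiar from the theory of conjugate nets (Bobenko and Suris 2008). We have not found these tools used to classify MGs.

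## 3 Background and terminology

An MG has players $i\in\{1,\dots,n\}$, a finite state set $\mathcal S$, finite action sets $\mathcal A^i(s)$, rewards $\mathcal R^i(s,\mathbf a)$, a transition kernel $\mathcal P(s'\mid s,\mathbf a)$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\rho_0$. Throughout, **every state is reachable from $\rho_0$ under some profile**. Other states do not affect payoffs and can be removed.

We call a pair $(i,s)$ a *decision*. A profile $\pi$ assigns a distribution $\pi^i(s)$ on $\mathcal A^i(s)$ to every decision, so the set $\Pi$ of profiles is a product of simplices. Let $\pi_0$ be the uniform profile. Let $\Pi_s$ be the set of profiles that agree with $\pi_0$ at all states other than $s$.

Let $P_\pi$ be the transition matrix under $\pi$, and put

$$G=(I-\gamma P_\pi)^{-1},\qquad D=\det(I-\gamma P_\pi),\qquad \rho^\top=\rho_0^\top G .$$

The dependence on $\pi$ is left implicit. The discounted visitation frequency $\rho(s)$ is positive in the interior of $\Pi$.

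For any reward table $r$, let $r(s,\pi)$ be the expected reward at $s$ and let $V^r_\pi=G\,r(\cdot,\pi)$ be the value. The *payoff* is

$$u^r(\pi)=\rho_0^\top V^r_\pi=\sum_s\rho(s)\,r(s,\pi).$$

The *advantage* of player $i$'s action $a$ is

$$A^{r,i}_\pi(s,a)=\mathbb E\big[r(s,\mathbf a)+\gamma V^r_\pi(s')\mid s,\ a^i=a\big]-V^r_\pi(s),$$

where the other players follow $\pi$. For $r=\mathcal R^i$ we write $u^i$ and $A^i_\pi$. A *team game* is one in which all players have the same reward. A *shaping* reward has the form

$$(\mathcal T\psi)(s,\mathbf a)=\psi(s)-\gamma\sum_{s'}\mathcal P(s'\mid s,\mathbf a)\,\psi(s').$$

Its value is $\psi$ under every profile.

**Lemma 1** (Performance difference; Kakade and Langford 2002). *If $\pi_\dagger$ differs from $\pi$ only in player $i$'s policy, then for every initial distribution*

$$u^r(\pi_\dagger)-u^r(\pi)=\sum_s\rho_{\pi_\dagger}(s)\sum_a\pi^i_\dagger(s,a)\,A^{r,i}_\pi(s,a).$$

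In particular, a profile at which all $A^i_\pi(s,a)\le0$ is a Nash equilibrium from every initial state.

**Definition 1** (Potential game). An MG is a *potential game* if there is a function $\Phi:\Pi\to\mathbb R$ such that $u^i-\Phi$ does not depend on $\pi^i$, for every $i$.

This asks for a potential from the single distribution $\rho_0$. It is implied by both definitions discussed in Section 2.

**Definition 2** (Monotonicity; Zhu et al. 2021). Let $[w^i(\pi)](s,a)=\rho(s)A^i_\pi(s,a)$. The game is *$\mu$-hypomonotone* if

$$\langle w(\pi)-w(\pi_\dagger),\pi-\pi_\dagger\rangle\le\mu\|\pi-\pi_\dagger\|^2\qquad\text{for all }\pi,\pi_\dagger\in\Pi .$$

It is *monotone* if this holds with $\mu=0$. It is *individually concave* if each $u^i$ is concave in $\pi^i$.

Monotone games are individually concave.

## 4 Structure of potential games

### 4.1 Influence between states

A *direction* at decision $(i,s)$ is a vector $v\in\mathbb R^{\mathcal A^i(s)}$ whose entries sum to zero. We write $\partial_v$ for the derivative as $\pi^i(s)$ moves along $v$. The vectors $e_a-e_b$ are the *edge directions*. A polynomial in $\pi$ is *multi-affine* if it has degree at most one in the variables of each decision.

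Only row $s$ of $P_\pi$ changes along $v$, so $\partial_vP_\pi=e_sq_v^\top$, where $q_v$ depends only on the decisions at $s$. Define

$$K_v(t)=\gamma\,q_v^\top Ge_t\qquad(t\in\mathcal S).$$

**Lemma 2.** *Let $r$ be any reward and $v$ a direction at $(i,s)$.*

1) *$D$ and $Du^r$ are multi-affine, $D>0$ on $\Pi$, and $D\rho(s)$ does not depend on the decisions at $s$.*

2) *We have $\partial_vu^r=\rho(s)\sum_av_aA^{r,i}_\pi(s,a)$, $\ \partial_v\rho(t)=\rho(s)K_v(t)$, $\ \partial_v\log D=-K_v(s)$, and $\ \partial_v(D^2\partial_vu^r)=0$.*

3) *If $v'$ is a direction at a state $t\ne s$, then for every state $x$*

$$\partial_{v'}K_v(x)=K_v(t)\,K_{v'}(x),\tag{1}$$

*and in the interior of $\Pi$ the function $f=u^r$ satisfies*

$$\partial_v\partial_{v'}f=\big(\partial_v\log\rho(t)\big)\,\partial_{v'}f+\big(\partial_{v'}\log\rho(s)\big)\,\partial_vf.\tag{2}$$

**Definition 3** (Influence). A direction $v$ *influences* state $t$ if $K_v(t)\not\equiv0$, that is, if moving along $v$ changes $\rho(t)$ at some profile. A player *steers* $t$ if one of its directions at a state other than $t$ influences $t$.

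The two terms on the right of (2) could conceivably cancel at every profile. The next lemma says that this happens only when both vanish.

**Lemma 3.** *Let $v,v'$ be directions at distinct states $s,t$. If $v$ influences $t$ and $\partial_v\partial_{v'}u^r\equiv0$, then $\partial_{v'}u^r\equiv0$.*

In a potential game, Lemma 3 applies to $r=\mathcal R^i-\mathcal R^j$. So a player who steers a state must agree with every other player about that player's decision there.

### 4.2 Reduction to a team game

**Theorem 1.** *For an MG whose states are all reachable, the following are equivalent.*

1) *The game is a potential game.*

2) *There is a reward $\phi$ such that $A^i_\pi(s,a)=A^{\phi,i}_\pi(s,a)$ for all $\pi,i,s,a$.*

3) *There are a reward $\phi$, vectors $\psi^i$ and rewards $d^i$ with*

$$\mathcal R^i=\phi+\mathcal T\psi^i+d^i,\tag{3}$$

*such that $\rho(s)\,d^i(s,\pi)$ does not depend on $\pi^i$, for every $i$ and $s$.*

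*In that case $V^\phi_\pi(s)$ is a potential from every initial state $s$. In (3), $d^i(s,\cdot)=0$ whenever player $i$ steers $s$. If $\rho(s)$ does not depend on $\pi^i$, the condition on $d^i(s,\cdot)$ says exactly that it does not depend on $a^i$.*

By part 2, every learning rule driven by advantages and visitation frequencies has the same exact trajectories in a potential game as in the team game $\phi$. This includes policy gradient, natural policy gradient, and the continuous-time dynamics of Zhu et al. (2021). Finite-horizon games are covered by adding the step $h$ to the state and multiplying its rewards by $\gamma^{-h}$.

**Corollary 1.** *If every player steers every state, the game is a potential game if and only if $\mathcal R^i=\phi+\mathcal T\psi^i$ for all $i$.*

Theorem 1 also makes the definition effective. Below, the input consists of rational tables indexed by states and joint actions, together with rational $\gamma$ and $\rho_0$.

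**Theorem 2.** *There is a deterministic algorithm, polynomial in the input size, that decides whether an MG is a potential game. If it is, the algorithm outputs $\phi$ and a deterministic profile that maximizes the potential and is an exact Nash equilibrium from every initial state.*

## 5 Structure of monotone games

### 5.1 Reduction to a polymatrix game

Action $a$ *weakly dominates* $b$ at $(i,s)$ if $A^i_\pi(s,a)\ge A^i_\pi(s,b)$ for all $\pi$, with strict inequality for some $\pi$. Deleting $b$ gives an MG whose profiles form a face of $\Pi$.

**Theorem 3.** *Let the game be monotone and let $\rho_0$ have full support. Then some sequence of deletions of weakly dominated actions leads to a game, with profile set $\Pi'$, that has the following properties.*

1) *There are a vector $g$ and a skew-symmetric matrix $B$ such that*

$$\langle w(\pi),\pi_\dagger-\pi\rangle=\langle g+B\pi,\pi_\dagger-\pi\rangle\qquad\text{for all }\pi,\pi_\dagger\in\Pi' .$$

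*The blocks of $B$ between decisions of the same player are zero.*

2) *Its Nash equilibria are the solutions of a linear program, and they are Nash equilibria of the original game. If the data are rational, the original game has a rational equilibrium.*

3) *A player who steers a state in the reduced game is indifferent among its remaining actions at that state, at every profile in $\Pi'$.*

Part 1 describes a static game whose agents are the decisions. Each pair of agents plays a zero-sum matrix game, and each agent has a linear payoff term of its own. Part 3 shows how little planning is left: no player can affect how often it reaches another state at which its choice matters.

The difficulty is that $w$ is not multi-affine, and monotone games with strictly curved payoffs do exist (Example 3). Concavity forces every curved decision to rank its actions in the same way as $D$. We factor the derivatives of $D$ and show that the changes of sign in these rankings depend on one another acyclically. This produces a dominated action.

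### 5.2 Generic transitions

A property holds for *generic* kernels if it holds outside the zero set of a nonzero polynomial on the set of kernels. It then holds on an open dense set of full measure.

**Theorem 4.** *Fix the players, states, action sets, $\gamma$, and a full-support $\rho_0$. Suppose that $|\mathcal S|\ge2$ and all $|\mathcal A^i(s)|\ge2$. For generic kernels, the following hold for all rewards.*

1) *The game is a potential game if and only if $\mathcal R^i=\phi+\mathcal T\psi^i$ for all $i$.*

2) *$D$ has a unique maximizer among deterministic profiles. This profile is a Nash equilibrium whenever the game is individually concave.*

3) *Suppose further that $|\mathcal S|\ge3$ and all $|\mathcal A^i(s)|\ge3$. If $u^i$ is concave in $\pi^i$ on some nonempty open set of profiles, then $u^i$ is constant on $\Pi$.*

**Corollary 2.** *For each kernel as in part 3, there is $c>0$ such that every $\mu$-hypomonotone game on that kernel satisfies*

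$$\mu\ge c\,\max_i\Big(\max_\Pi u^i-\min_\Pi u^i\Big).$$

Zhu et al. (2021) require a temperature $\epsilon>2\mu$. On these kernels, that sufficient condition keeps the temperature above a fixed fraction of the payoff range. The corollary does not say that their dynamics diverge at lower temperatures. It says that monotonicity cannot be the explanation when they converge.

## 6 Examples

**Example 1 (Symmetric games).** Suppose that exchanging the actions of players 1 and 2 leaves the transitions unchanged and exchanges their rewards. This is the case in Cournot or congestion games with identical players whose state responds to total output or load. Suppose also that both players steer every state.

If the game has a potential, (3) gives $\mathcal R^1-\mathcal R^2=\mathcal T(\psi^1-\psi^2)$. The exchange negates the left side and preserves the right side, so $\mathcal R^1=\mathcal R^2$. Thus such a game has no potential unless the two rewards are identical, even if every stage game has one.

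The next two examples have $\gamma=3/4$, one live state $s$, and an absorbing state with zero reward. The game stays at $s$ with probability $p(\mathbf a)$. We write $x,y$ for the expected actions of the two players and omit the factor $\rho_0(s)$ from payoffs.

**Example 2 (Influence without steering).** Let $a^1,a^2\in\{0,1\}$ and

$$1-\gamma p=(1-a^1/2)(1-a^2/2),\qquad \mathcal R^1=a^1(1-a^2/2),\qquad \mathcal R^2=0 .$$

The stage rewards have no potential. Nevertheless $u^1=x/(1-x/2)$ is a potential of the MG. Here (3) holds with $\phi=\mathcal R^1$ and $d^2=-\mathcal R^1$. The term $d^2$ depends on $a^2$, but this dependence cancels against player 2's effect on $\rho(s)$. This is the one case not listed at the end of Theorem 1.

**Example 3 (Deletion must be iterated).** Let $a^1\in\{\pm\frac12\}$, $a^2\in\{\pm\frac14\}$, and

$$1-\gamma p=\tfrac12(1+a^2+a^1a^2),\qquad \mathcal R^2=-\mathcal R^1=\tfrac12a^2(1-a^1).$$

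With $E=1+y+xy$ we have $u^2=-u^1=y(1-x)/E$, and

$$\partial_xu^1=\frac{y(1+2y)}{E^2},\qquad \partial_yu^2=\frac{1-x}{E^2},$$

$$\partial_x^2u^1=-\frac{2y^2(1+2y)}{E^3},\qquad \partial_y^2u^2=-\frac{2(1-x^2)}{E^3}.$$

The game is zero-sum and individually concave, hence monotone. Player 1 has no dominated action until player 2's action $-\frac14$ has been deleted. The surviving profile $(\frac12,\frac14)$ maximizes $D$.

## 7 Conclusion

We have determined which finite discounted MGs have an exact potential, and what monotone MGs with a full-support initial distribution reduce to. The former are team games as far as incentives are concerned. The latter are dominance reasoning followed by a static zero-sum polymatrix game. Convergence theorems under these hypotheses are thus theorems about two familiar classes.

Our arguments use exact identities over all tabular policies. They do not cover ordinal or approximate potentials, or policies restricted to local observations. These relaxations, and conditions imposed only along a learning trajectory, are natural places to look for tractable games in which players with conflicting interests control the state.

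## Appendices

All functions of $\pi$ below are rational on the affine hull of $\Pi$. We use two facts freely. Such a function vanishes identically if it vanishes on an open set, and a product vanishes identically only if one of its factors does.

### A Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** 1) We have

$$Du^r=-\det\begin{pmatrix}I-\gamma P_\pi&r(\cdot,\pi)\\ \rho_0^\top&0\end{pmatrix}.$$

Here and in $D$, the decision $(i,s)$ enters only row $s$, and it enters affinely. The determinant $\det(I-\gamma'P_\pi)$ is nonzero for $0\le\gamma'\le\gamma$ and equals one at $\gamma'=0$, so $D>0$. Finally, $D\rho(s)$ is a linear combination of cofactors obtained by deleting row $s$.

2) Differentiating the inverse gives $\partial_vG=\gamma Ge_sq_v^\top G$. This proves the formula for $\partial_v\rho(t)$. It also gives $\partial_vV^r_\pi=Ge_s\,\alpha_v$, where

$$\alpha_v=\partial_vr(s,\pi)+\gamma q_v^\top V^r_\pi=\sum_av_aA^{r,i}_\pi(s,a).$$

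Hence $\partial_vu^r=\rho(s)\alpha_v$. Jacobi's formula gives $\partial_v\log D=-\gamma q_v^\top Ge_s$. With $N=Du^r$, we have $D^2\partial_vu^r=D\,\partial_vN-N\,\partial_vD$. Its derivative along $v$ is zero because $\partial_v^2N=\partial_v^2D=0$.

3) Neither $q_v$ nor $\partial_vr(s,\pi)$ depends on the decisions at $t$. The formulas for $\partial_{v'}G$ and $\partial_{v'}V^r_\pi$ therefore give (1) and $\partial_{v'}\alpha_v=K_v(t)\alpha_{v'}$. Thus

$$\partial_{v'}\partial_vu^r=(\partial_{v'}\rho(s))\,\alpha_v+\rho(s)K_v(t)\,\alpha_{v'}=(\partial_{v'}\rho(s))\,\alpha_v+(\partial_v\rho(t))\,\alpha_{v'},$$

which is (2). ∎

**Proof of Lemma 3.** Suppose that $F=\partial_{v'}u^r\not\equiv0$. By hypothesis $\partial_vF=0$, and by Lemma 2, $\partial_{v'}(D^2F)=0$. On an open set where $F\ne0$,

$$2\log D=\log|D^2F|-\log|F| .$$

The operator $\partial_v\partial_{v'}$ annihilates both terms on the right. Using (1), we obtain

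$$0=\partial_v\partial_{v'}\log D=-K_v(t)K_{v'}(s).$$

Since $K_v(t)\not\equiv0$, we have $K_{v'}(s)\equiv0$. The last term of (2) then vanishes, and (2) reduces to $K_v(t)F\equiv0$. This is a contradiction. ∎

### B Proof of Theorem 1

We first describe the rewards whose payoff a given player cannot affect.

**Lemma 4.** *Let $d$ be a reward with $d(s,\pi_0)=0$ for all $s$. Then $u^d$ does not depend on $\pi^i$ if and only if every edge direction $v$ of player $i$, at any state $s$, satisfies these conditions:*

(a) *$\partial_vu^d=0$ on $\Pi_s$.*

(b) *$d(t,\cdot)=0$ for every $t\ne s$ that $v$ influences.*

(c) *$d(s,\cdot)=0$ if $v$ influences a state $t\ne s$ at which some edge direction influences $s$.*

*Proof.* Suppose that $u^d$ does not depend on $\pi^i$ and that $v$ influences $t\ne s$. By Lemma 3, $\partial_{v'}u^d\equiv0$ for every direction $v'$ at $t$. So $u^d$ is constant on $\Pi_t$, where it equals $\rho(t)d(t,\pi)$. This constant is zero, as seen at $\pi_0$. By part 1 of Lemma 2, $\rho(t)>0$ on $\Pi_t$. Hence (b) is necessary.

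Now assume (b). Differentiating $u^d=\sum_t\rho(t)d(t,\pi)$ gives

$$\partial_vu^d=\rho(s)\big[\partial_vd(s,\pi)+K_v(s)\,d(s,\pi)\big].$$

The bracket vanishes identically if and only if it vanishes on $\Pi_s$ and has zero derivative along every edge direction $v'$ at every state $t\ne s$. By (1), this derivative is $K_v(t)K_{v'}(s)d(s,\pi)$. These two requirements are (a) and (c). ∎

**Proof of Theorem 1.** Let $\Phi$ be a potential, normalized by $\Phi(\pi_0)=0$. Changing one policy at a time gives

$$\Phi(\pi)=\sum_{i=1}^n\big[u^i(\pi^1,\dots,\pi^i,\pi_0^{i+1},\dots,\pi_0^n)-u^i(\pi^1,\dots,\pi^{i-1},\pi_0^i,\dots,\pi_0^n)\big].\tag{4}$$

So $\Phi$ is rational, with no poles on $\Pi$. We show in three steps that it is a payoff function.

*Step 1: $\Phi$ satisfies (2).* Let $v$ be a direction at $(i,s)$ and $v'$ a direction at $(j,t)$, with $s\ne t$. Since $\partial_v\Phi=\partial_vu^i$, equation (2) for $u^i$ gives

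$$\partial_v\partial_{v'}\Phi=(\partial_v\log\rho(t))\,\partial_{v'}u^i+(\partial_{v'}\log\rho(s))\,\partial_v\Phi .$$

If $v$ does not influence $t$, the first coefficient is zero and we are done. Otherwise, note that $\partial_v\partial_{v'}u^i=\partial_v\partial_{v'}\Phi=\partial_v\partial_{v'}u^j$. Lemma 3, applied to $\mathcal R^i-\mathcal R^j$, gives $\partial_{v'}u^i=\partial_{v'}u^j=\partial_{v'}\Phi$.

*Step 2: a reward that matches $\Phi$ on every $\Pi_s$.* For each $i$, the function $D\Phi=Du^i-D\,(u^i-\Phi)$ is affine in $\pi^i(s)$, because $u^i-\Phi$ does not depend on $\pi^i$. On $\Pi_s$, the function $D\rho(s)$ is a positive constant. So $\Phi/\rho(s)$ is multi-affine on $\Pi_s$.

Let $\pi_{s,\mathbf a}\in\Pi_s$ be the profile that plays $\mathbf a$ at $s$, and define

$$\phi(s,\mathbf a)=\frac{\Phi(\pi_{s,\mathbf a})}{\rho_{\pi_{s,\mathbf a}}(s)}.\tag{5}$$

A multi-affine function is determined by its values at vertices, so $\Phi=\rho(s)\phi(s,\pi)$ on $\Pi_s$. In particular $\phi(s,\pi_0)=0$ for every $s$. On $\Pi_s$, all terms of $u^\phi=\sum_t\rho(t)\phi(t,\pi)$ with $t\ne s$ therefore vanish, and $u^\phi=\Phi$ there.

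*Step 3: uniqueness.* The function $\Psi=\Phi-u^\phi$ satisfies (2) and vanishes on every $\Pi_s$. Suppose that $\Psi\not\equiv0$, and let $\Psi_m$ be the lowest nonzero homogeneous part of its Taylor series at $\pi_0$, of degree $m\ge1$.

The coefficients of (2) are analytic at $\pi_0$, so its right side has no terms of degree below $m-1$. Hence $\partial_v\partial_{v'}\Psi_m=0$ for all directions at distinct states. Thus $\Psi_m$ is a sum of homogeneous polynomials, each in the variables of a single state. Restricting to $\Pi_s$ shows that each of them is zero, a contradiction. Hence $\Phi=u^\phi$.

*1) implies 2).* The payoff of $\mathcal R^i-\phi$ does not depend on $\pi^i$. By Lemma 2, at every interior profile $A^{\mathcal R^i-\phi,i}_\pi(s,a)$ is constant in $a$. Its mean under $\pi^i(s)$ is zero, so it vanishes. Continuity extends this to $\Pi$.

*2) implies 1).* Apply Lemma 1 to $\mathcal R^i-\phi$. This works for every initial distribution, which also proves the statement about all initial states.

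*1) implies 3).* Put

$$\psi^i=V^{\mathcal R^i-\phi}_{\pi_0},\qquad d^i=\mathcal R^i-\phi-\mathcal T\psi^i.\tag{6}$$

Then $V^{d^i}_{\pi_0}=0$, so $d^i(s,\pi_0)=0$ for all $s$. Also $u^{d^i}$ does not depend on $\pi^i$. Let $v$ be an edge direction at $(i,s)$. By Lemma 4(b), $\partial_v[\rho(t)d^i(t,\pi)]=0$ for all $t\ne s$. The sum over all $t$ is $\partial_vu^{d^i}=0$, so the same holds for $t=s$.

*3) implies 1).* By (3), $u^i-u^\phi$ is a constant plus terms that do not depend on $\pi^i$.

Finally, if a direction $v$ of player $i$ at another state influences $s$, then $(\partial_v\rho(s))\,d^i(s,\pi)\equiv0$ forces $d^i(s,\cdot)=0$. If $\rho(s)$ does not depend on $\pi^i$, we can divide the condition in 3) by it. Corollary 1 follows at once. ∎

### C Proof of Theorem 2

Remove unreachable states. Compute $\phi$ from (4) and (5), whether or not the game has a potential, and compute $d^i$ from (6). This takes polynomially many solutions of rational linear systems. By the proof of Theorem 1, the game is a potential game if and only if each $u^{d^i}$ is independent of $\pi^i$. It remains to check the conditions of Lemma 4.

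*Tests on $\Pi_s$.* Let $v$ be an edge direction at $s$. On $\Pi_s$, the functions $D^2\partial_vu^d$ and $DK_v(t)$ are polynomials of degree at most two in each decision. A quadratic polynomial on a simplex is determined by its values at the vertices and edge midpoints. So each function can be tested for vanishing on a product grid with at most $\prod_i|\mathcal A^i(s)|^2$ points. This checks (a). It also computes the set $L_0$ of pairs $(v,t)$ for which $K_v(t)$ is not identically zero on $\Pi_s$.

*The influence relation.* Let $L$ be the set of pairs $(v,t)$ such that the edge direction $v$ influences $t$. By (1), $L$ is closed under the following rule. If $v$ is at $s$, $v'$ is at $x\ne s$, and $(v,x),(v',t)\in L$, then $(v,t)\in L$.

We claim that $L$ is the closure of $L_0$ under this rule. Use induction on the order $m$ to which $K_v(t)$ vanishes at $\pi_0$. If $(v,t)\in L\setminus L_0$, then $K_v(t)$ vanishes on $\Pi_s$. Its lowest homogeneous part must then involve a variable of some state $x\ne s$. For some edge direction $v'$ at $x$, the function

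$$\partial_{v'}K_v(t)=K_v(x)K_{v'}(t)$$

therefore has order $m-1$. Both factors are nonzero and have order below $m$, so the induction hypothesis applies to them. This proves the claim. Hence $L$ is computable in polynomial time, and so are the tests (b) and (c).

*The equilibrium.* If the tests succeed, solve the Markov decision process with joint actions and reward $\phi$ by linear programming (Puterman 1994). An optimal deterministic policy is a profile in $\Pi$. It maximizes $V^\phi$ at every state and has $A^{\phi,i}\le0$. By Theorem 1 and Lemma 1, it is a Nash equilibrium from every initial state. ∎

### D Proof of Theorem 3

We say that a polynomial *involves* a decision if it has positive degree in that decision's variables. Degrees add under multiplication. So the real irreducible factors of a nonzero multi-affine polynomial are multi-affine and involve pairwise disjoint sets of decisions. Call an irreducible multi-affine polynomial *crossing* if it takes both signs on $\Pi$.

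**Lemma 5.** *If $h$ is crossing, there is an edge direction $v'$ such that*

$$Z=\{\pi\in\operatorname{int}\Pi:\ h(\pi)=0,\ \partial_{v'}h(\pi)\ne0\}$$

*is nonempty. Every polynomial that vanishes on $Z$ is divisible by $h$.*

*Proof.* Join an interior point where $h>0$ to one where $h<0$ by an interior path of segments in edge directions. On the first segment where $h$ ceases to be positive, $h$ is affine, nonconstant, and has a zero. Let $v'$ be the direction of this segment.

Choose affine coordinates $(z,\xi)$ with $\partial_z=\partial_{v'}$, so that $h=h_0(\xi)+zh_1(\xi)$. For any polynomial $F$, division in $z$ gives $h_1^mF=Qh+F_0(\xi)$ for some $m$. The set $Z$ contains the graph $z=-h_0/h_1$ over an open set of $\xi$. So if $F$ vanishes on $Z$, then $F_0=0$. Since $h$ is irreducible and does not divide $h_1$, it divides $F$. ∎

For a direction $v$ of player $i$, put

$$w_v=\langle w,v\rangle=\partial_vu^i,\qquad W_v=D^2w_v,\qquad D_v=\partial_vD .$$

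By Lemma 2, $W_v$ is a polynomial of degree at most two in each decision, and $\partial_vW_v=0$. Differentiating the monotonicity inequality shows that the symmetric bilinear form

$$M(v,v')=\partial_{v'}w_v+\partial_vw_{v'}$$

is negative semidefinite at every profile. Since $M(v,v)=-4W_vD_v/D^3$, we obtain two facts.

- **(F1)** $W_vD_v\ge0$ on $\Pi$.
- **(F2)** At any profile where $W_vD_v=0$, we have $M(v,v')=0$ for all $v'$.

Call an edge direction $v$ *curved* if $W_vD_v\not\equiv0$.

**Lemma 6.** *A monotone game with a curved direction has a weakly dominated action.*

*Proof.* For curved $v$, let $S_v$ be the set of decisions involved in the crossing factors of $D_v$. Choose a curved $v$, at decision $k$, that minimizes $|S_v|$.

Suppose first that $S_v$ is empty. Then $D_v$ does not change sign on $\Pi$. By (F1) and continuity, neither does $w_v$. Since $w_v\not\equiv0$ and $\rho>0$, one of the two actions that define $v$ weakly dominates the other.

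Suppose now that $D_v=hf$ with $h$ crossing. We derive a contradiction. Take $v'$ and $Z$ from Lemma 5, and let $l$ be the decision of $v'$. Then $h$ involves $l$ and $f$ does not. Since $D_v$ does not involve $k$, we have $l\ne k$.

*Step 1: $h$ divides $W_v$ exactly once.* Write $W_v=h^mF$ with $h\nmid F$. By Lemma 5, there is $\bar\pi\in Z$ at which $Ff\ne0$. The polynomial $h$ changes sign near $\bar\pi$, while $h^{m+1}Ff\ge0$ by (F1). So $m$ is odd and $Ff>0$ at $\bar\pi$. The degree bound on $W_v$ gives $m\le2$, hence $m=1$. This argument applies to every crossing factor belonging to every curved direction.

*Step 2: behavior on the line $\bar\pi+zv$.* Put

$$\lambda=F(\bar\pi)/f(\bar\pi)>0,\qquad c=\partial_{v'}D_v(\bar\pi)=(f\,\partial_{v'}h)(\bar\pi)\ne0 .$$

The polynomials $W_v$ and $D_v$ are invariant under translation along $v$. So on the whole line,

$$W_v=D_v=0,\qquad \partial_{v'}W_v=\lambda c,\qquad \partial_{v'}D_v=c .$$

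For small $|z|$ the line lies in $\Pi$, and (F2) gives $\partial_{v'}w_v+\partial_vw_{v'}=0$. Because $W_v=D_v=0$ there, this reads $\partial_{v'}W_v+\partial_vW_{v'}=0$. Consequently

$$\frac{d}{dz}W_{v'}=-\lambda c,\qquad \frac{d}{dz}D_{v'}=c.\tag{7}$$

These are polynomial identities in $z$, so they hold for all real $z$. In particular, $v'$ is curved.

*Step 3: no crossing factor of $D_{v'}$ involves $k$.* Suppose that such a factor $h'$ does. The other factors of $D_{v'}$ are constant on the line. By (7), $h'$ is then affine and nonconstant on the line, so it vanishes at some real $z_0$. By Step 1, $h'$ also divides $W_{v'}$. Hence (7) gives

$$W_{v'}D_{v'}=-\lambda c^2(z-z_0)^2 .$$

For small $z\ne z_0$, this contradicts (F1).

*Step 4: descent.* Let $h'$ be a crossing factor of $D_{v'}$. By Step 3, it divides

$$\partial_vD_{v'}=\partial_{v'}D_v=f\,\partial_{v'}h\not\equiv0 .$$

If $h'$ divides $f$, it is a crossing factor of $D_v$ that does not involve $l$. If $h'$ divides $\partial_{v'}h$, it involves only decisions of $h$ other than $l$. In both cases its decisions lie in $S_v\setminus\{l\}$. So $S_{v'}\subseteq S_v\setminus\{l\}$, contradicting the choice of $v$. ∎

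**Proof of Theorem 3.** Monotonicity is inherited by faces of $\Pi$. By Lemma 6, we can delete weakly dominated actions until no direction is curved. By (F2), the remaining game has $M\equiv0$.

1) The expression $\partial_{v'}\partial_{v''}w_v$ is symmetric in $(v',v'')$ and antisymmetric in $(v,v')$. Alternating these two exchanges three times shows that it equals its own negative. So every $w_v$ is affine in $\pi$, and $(v,v')\mapsto\partial_{v'}w_v$ is a constant skew-symmetric form. Extending this form by orthogonal projection onto the tangent space of $\Pi'$ gives $B$, and the constant terms give $g$. For two directions of the same player $i$, we have $0=M(v,v')=2\,\partial_v\partial_{v'}u^i$, so those blocks vanish.

2) Consider the linear program

$$\min_{\pi\in\Pi',\,y}\ \sum_ky_k-\langle g,\pi\rangle\qquad\text{subject to}\qquad y_k\ge(g+B\pi)(k,a)\ \text{ for all }k,a .$$

Since $\langle\pi,B\pi\rangle=0$, the objective at the best $y$ is the sum of the agents' regrets in the polymatrix game. Its minimum is zero by Nash's theorem. The minimizers are the profiles with $\langle w(\pi),\pi_\dagger-\pi\rangle\le0$ for all $\pi_\dagger\in\Pi'$. As $\rho>0$, these are the profiles at which every remaining action has nonpositive advantage. By Lemmas 1 and 2, they are exactly the equilibria of the reduced game.

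Restore the deleted actions in reverse order. At such a profile, each restored action has advantage at most that of the action that dominated it. So all advantages are nonpositive, and Lemma 1 applies to the original game. With rational data, $g$ and $B$ are rational, and so the program has a rational solution.

3) Let $v$ be a direction of player $i$ at another state that influences $t$. For every direction $v'$ at $(i,t)$ we have $\partial_v\partial_{v'}u^i\equiv0$. Lemma 3 gives $\partial_{v'}u^i\equiv0$. ∎

### E Proofs of Theorem 4 and Corollary 2

Each condition below asks that a rational function of the kernel be nonzero. There are finitely many conditions, so it suffices to exhibit one kernel for each. We start from the kernel whose rows are all uniform and perturb it so that $P_{\pi_0}$ remains uniform. Since $q_v$ sums to zero, we then have $K_v(t)=\gamma q_v(t)$ at $\pi_0$.

We also use the following consequence of Lemma 2, valid for every direction $v$ at $(i,s)$:

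$$\partial_v^2u^i=2K_v(s)\,\partial_vu^i.\tag{8}$$

1) Fix $i$ and $s\ne t$. Let two of player $i$'s actions at $s$ add $\pm\delta(e_t-e_s)$ to the transition row, for small $\delta>0$. Then $K_v(t)\ne0$ for their edge direction. So generically every player steers every state, and Corollary 1 applies.

2) Let two deterministic profiles differ at $s$. The transition row used by the first at $s$ does not occur in the determinant of the second. The first determinant does depend on this row: if all other states are absorbing, it equals $(1-\gamma)^{|\mathcal S|-1}(1-\gamma P_\pi(s,s))$. So generically the two determinants differ, and $D$ has a unique deterministic maximizer $\sigma$.

Let $v$ be an edge direction leaving $\sigma$ at $(i,s)$. Since $D$ is affine along $v$, we have $\partial_vD<0$ at $\sigma$, that is, $K_v(s)>0$. Concavity and (8) give $\partial_vu^i\le0$. All advantages at $\sigma$ are therefore nonpositive.

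3) Fix $i$ and distinct states $s,t,x$. Let three of player $i$'s actions at $s$ add

$$\delta(e_s-e_x),\qquad\delta(e_t-e_x),\qquad-\delta(e_s+e_t-2e_x)$$

to the transition row. At $\pi_0$, the linear functionals $v\mapsto K_v(s)$ and $v\mapsto K_v(t)$ are then proportional to $v_1-v_3$ and $v_2-v_3$. They are independent on the directions at $(i,s)$. So for a generic kernel, they are independent at $\pi_0$, and hence on an open dense set of profiles.

Take an interior profile in this set at which the Hessian of $u^i$ in $\pi^i$ is negative semidefinite. Choose directions $v,v''$ at $(i,s)$ with

$$K_v(s)=0,\qquad K_v(t)\ne0,\qquad K_{v''}(s)=1 .$$

Applying (8) to $v+zv''$ gives $z(\partial_vu^i+z\,\partial_{v''}u^i)\le0$ for all real $z$. Hence $\partial_vu^i=0$ at this profile. Also $\partial_v^2u^i=0$ by (8), so semidefiniteness gives $\partial_v\partial_{v'}u^i=0$ for every direction $v'$ at $(i,t)$. Equation (2) now gives $\partial_{v'}u^i=0$.

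Under the hypothesis, this holds on an open set of profiles, and therefore identically. As $t$ was arbitrary, $u^i$ does not depend on $\pi^i$. Apply Lemma 4(b) to $d=\mathcal R^i-\mathcal TV^{\mathcal R^i}_{\pi_0}$. Player $i$ steers every state, so $d=0$ and $u^i$ is constant. ∎

**Proof of Corollary 2.** Let $\mu_*$ be the maximum of $\frac12M(z,z)$ over profiles and unit tangent vectors $z$ of $\Pi$, with $M$ defined as in Appendix D. Every valid constant $\mu$ is at least $\mu_*$.

Consider the finite-dimensional space of payoff tuples $(u^1,\dots,u^n)$ on the given kernel, modulo constants. On this space $\max_i(\max_\Pi u^i-\min_\Pi u^i)$ is a norm, and $\mu_*$ is continuous and positively homogeneous. If $\mu_*\le0$, the game is individually concave, so its payoffs are constant by Theorem 4. Hence $\mu_*$ has a positive minimum $c$ on the unit sphere. ∎
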